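\documentclass[11pt,reqno]{amsart}
\allowdisplaybreaks
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
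\title[Bias-free splitting methods in high dimension]{Bias-free splitting methods with dimension-free and accelerated ergodicity for stochastic Langevin equation with local interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stochastic Langevin equation for $d$ particles on a graph of bounded degree. The potential consists of a quartic on-site term, which may be absent, and an interaction whose derivatives of order at least two are bounded. We construct splitting methods that use $O(d)$ single-site operations per step on average, have no Metropolis test, and preserve the Gibbs measure exactly. Under a Poincar\'e inequality, we prove that they converge to equilibrium in $L^2$ at the rate known for the exact dynamics, up to a constant factor and an explicit step-size correction. The constant and the admissible step-size do not depend on $d$. For convex potentials with Poincar\'e constant $m\le1$ and any $\epsilon>0$, one of the methods has a relaxation time of $O(m^{-1/2-\epsilon})$ steps, uniformly in $d$, whereas the Gibbs sampler can need order $m^{-1}$ sweeps. We also prove first-order weak convergence in $L^2$ on finite time intervals, again uniformly in $d$.
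\end{abstract}
\keywords{Stochastic Langevin equation $\cdot$ Splitting method $\cdot$ Exact invariance $\cdot$ Dimension-free ergodicity $\cdot$ Acceleration}
\maketitle

\section{Introduction}
This paper concerns the long-time simulation, in high dimension, of the stochastic Langevin equation
\begin{equation}\label{eq:L}
\left\{\begin{aligned}
dP(t)&=-\upsilon P(t)dt-\nabla U(Q(t))dt+\sqrt{2\upsilon}\,dW_t,\\
dQ(t)&=P(t)dt.
\end{aligned}\right.
\end{equation}
Here $\upsilon>0$ is the friction, $W$ is a Wiener process in $\R^d$, and the temperature is normalized to one. The potential has the form
\begin{equation}\label{eq:U}
U(q)=\frac a4\sum_{i=1}^dq_i^4+V(q),\qquad a\in[0,1],
\end{equation}
where $V$ couples each coordinate to a bounded number of others and has bounded derivatives of order at least two; see Assumption \ref{ass}. Examples are the lattice $\phi^4$ model and anharmonic crystals with a smooth uniformly convex interaction. The equilibrium of \eqref{eq:L} is the Gibbs measure, whose density is proportional to $e^{-U(q)-|p|^2/2}$. We denote its position marginal by $\mu$.

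\subsection{Ergodicity in high dimension}
Suppose that, for some $m>0$ and $K\ge0$,
\begin{equation}\label{eq:PI}
m\Var_\mu(g)\le\int|\nabla g|^2d\mu\quad\text{for all }g\in H^1(\mu),\qquad\nabla^2U\ge-K.
\end{equation}
Under mild growth conditions, Cao, Lu and Wang \cite{CLW} proved that \eqref{eq:L} converges to equilibrium in $L^2$ at a rate at least a universal constant times
\begin{equation}\label{eq:CLW}
\frac{\upsilon m}{(\sqrt{m+K}+\upsilon)^2}.
\end{equation}
The dimension does not appear in this bound. Moreover, for convex $U$ and $\upsilon=\sqrt m$ the rate is of order $\sqrt m$, while the overdamped dynamics has rate $m$. This acceleration is a principal reason for sampling with \eqref{eq:L}; see also \cite{EL}.

It is natural to ask a numerical method to keep all of this: the invariant measure, the independence of the dimension, and the acceleration. Since the number of particles is large in applications, the step-size should not have to decrease with $d$.

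\subsection{Existing works, motivation, and plan}
Ergodic schemes for superquadratic potentials go back to \cite{MSH,Talay}. Our starting point is the work of Chen, Dang, Hong and Zhang \cite{CDHZ}. They combine a conservative method, such as the average vector field (AVF) method, with a stochastic subsystem that dissipates the position as well as the momentum. For the quartic potential they obtain ergodicity, exponential integrability, and an $O(\tau)$ error in the invariant measure, where $\tau$ is the step-size. Explicit methods with weak error bounds uniform in time are given in \cite{CCHT,Jin}. These methods are biased, and the cited results concern a fixed dimension. For the overdamped equation with sparse interactions, the bias of low-dimensional marginals is known to depend only weakly on $d$ \cite{CCNW}.

A Metropolis test removes the bias \cite{BV10}, and a square-root dependence on the condition number has recently been obtained for an adjusted kinetic scheme \cite{BR}. A test on the total energy error, however, forces the step-size to decrease with $d$, even for product measures \cite{BPRSS}. Tests applied particle by particle avoid this restriction \cite{BV12,KB}, but we know of no bound like \eqref{eq:CLW} for them. Dimension-free rates per sweep are known for Langevin-within-Gibbs samplers under a blockwise log-concavity condition \cite{TMM}, and for the Gibbs sampler under strong log-concavity \cite{ALZ}. The latter rate is the unaccelerated one. Over-relaxation \cite{Adler} accelerates single-site updates for Gaussian measures. For general non-Gaussian interactions we are not aware of an earlier local scheme that is proved to be exact, dimension-free and accelerated.

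We construct such schemes within the strategy of \cite{CDHZ}, by changing both subsystems.
\begin{itemize}
\item[(i)] The deterministic step is a composition, of even order $r$, of single-site maps. Each is an AVF step whose force is averaged over a slightly longer segment. With two auxiliary momenta per site, it conserves both energy and volume.
\item[(ii)] The stochastic step damps the momenta and, at rate $\upsilon$, resamples each position on the scale $\tau$. It is strictly dissipative, as in \cite{CDHZ}, and it also preserves the Gibbs measure. It controls the high frequencies that the deterministic step does not resolve.
\end{itemize}
Our main result, Theorem \ref{thm:main}, assumes \eqref{eq:U}, \eqref{eq:PI} and $\tau\le\min\{\tau_0,1/\upsilon\}$. It gives the $L^2$ convergence rate
\[
c\,\frac{\upsilon m}{(\sqrt{m+K}+\upsilon+\tau^{r-1})^2}
\]
per unit time, where $c$ and $\tau_0$ are independent of $d,a,m,K$ and $\upsilon$. For convex $U$ and $m\le1$ it leads to a relaxation time of $O(m^{-1/2-\epsilon})$ steps.

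Several ingredients are borrowed. Reflection within a slice is due to Neal \cite{Neal}, auxiliary energy reservoirs to Creutz \cite{Creutz}, and the resampling in (ii) is a single-site form of the proximal sampler \cite{LST}. Integrators that conserve energy and volume were recently constructed in \cite{EV}, and an obstruction in the plane is proved in \cite{Tupper}. We do not claim the existence of such integrators as new; we need a local one with global derivative bounds. Our test functions come from hypocoercivity \cite{CLW,DMS}, and we pass from a resolvent bound to decay as in \cite{Wei}. The main new estimate is a dimension-free bound for the local error. This error is a sum of $d$ contributions, and exact invariance is what makes them almost orthogonal.

Section \ref{sec:2} defines the methods and states the ergodicity theorem. Section \ref{sec:3} estimates the local error and proves the convergence rate and the weak order. Three technical lemmas are proved in Appendix \ref{app}.

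\section{A class of bias-free splitting methods}\label{sec:2}
The following conditions are in force in the whole paper.

\begin{assumption}\label{ass}
The sites $1,\dots,d$ are the vertices of a graph of degree at most $\Delta$. The potential is \eqref{eq:U}, where $V$ is smooth and $\partial_i\partial_jV=0$ whenever $i\ne j$ are not adjacent. We have $|\partial_iV(0)|\le M_1$, and every partial derivative of $V$ of order $k\ge2$ is bounded by $M_k$. Finally, $e^{-U}$ is integrable and \eqref{eq:PI} holds.
\end{assumption}

Fix an even integer $r\ge2$. Unless stated otherwise, the positive constants $C,c$ and $\tau_0\le1$ depend only on $r$, $\Delta$, $(M_k)_{k\ge1}$ and the orders of the derivatives involved. We write $B_i$ for the set consisting of $i$ and its neighbors.

\subsection{Construction}
We attach an auxiliary momentum $z_i\in\R^2$ to each site, and set
\[
v_i=(p_i,z_i),\qquad x=(q,v),\qquad H(x)=U(q)+\tfrac12|v|^2,\qquad\pi(dx)\propto e^{-H(x)}dx.
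\]
The $(q,p)$-marginal of $\pi$ is the Gibbs measure. The norm and inner product of the complex space $L^2(\pi)$ are $\|\cdot\|$ and $\la\cdot,\cdot\ra$, the latter being linear in its first argument. The squared norm of a tensor, or of a family of functions, is the sum of the squared norms of its entries. Let $\partial_i=\partial/\partial q_i$ and $\partial_i^*=-\partial_i+\partial_iU$, and define
\[
\cA=p\cdot\nabla_q-\nabla U\cdot\nabla_p,\qquad\cN=-\Delta_v+v\cdot\nabla_v,\qquad\cD=\sum_i\partial_i^*\partial_i.
\]
The Hamiltonian flow gives a unitary group $e^{t\cA}$. The operators $\cN$ and $\cD$ are self-adjoint and nonnegative. On functions of $(q,p)$, the operator $\cL=\cA-\upsilon\cN$ is the generator of \eqref{eq:L}.

\smallskip
\emph{The deterministic step.} Fix a site $i$ and $h\in\R$ with $h^2M_2\le2$. The function
\begin{equation}\label{eq:phi}
\phi(s)=\frac{s^2}2+U\Big(q+\frac h2(p_i-s)e_i\Big)-U(q),\qquad s\in\R,
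\end{equation}
satisfies $\phi''\ge\frac12$ and $\phi(p_i)=\frac12p_i^2$. Let $s_-\le p_i\le s_+$ be the two solutions, possibly equal, of $\phi(s)=\frac12|v_i|^2$. The second divided difference $\kappa(s)=\phi[s_-,s,s_+]$ is at least $\frac14$, and
\begin{equation}\label{eq:kappa}
\tfrac12|v_i|^2-\phi(s)=(s-s_-)(s_+-s)\kappa(s).
\end{equation}
Put $s'=s_-+s_+-p_i$. The map $T^i_h$ leaves the other sites unchanged and sets
\begin{equation}\label{eq:T}
q_i'=q_i+\frac h2(p_i-s'),\qquad p_i'=-s',\qquad z_i'=\Big(\frac{\kappa(s')}{\kappa(p_i)}\Big)^{1/2}z_i.
\end{equation}
Since $\phi(s_-)=\phi(s_+)$, we have
\begin{equation}\label{eq:AVF}
q_i'=q_i+\frac h2(p_i+p_i'),\qquad p_i'=p_i-h\int_0^1\partial_iU\Big(q+\frac h2\big(p_i-s_--\theta(s_+-s_-)\big)e_i\Big)d\theta.
\end{equation}
For $z_i=0$ this is the AVF method at site $i$.

Partition the sites into classes $I_1,\dots,I_b$, $b\le\Delta+1$, none of which contains two adjacent sites. Maps $T_h^i$ in the same class $I$ commute. We call their product $T^I_h$ a \emph{stage}. Define
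\begin{gather*}
\Upsilon^{(2)}_h=T^{I_1}_{h/2}\circ\dots\circ T^{I_b}_{h/2}\circ T^{I_b}_{h/2}\circ\dots\circ T^{I_1}_{h/2},\\
\Upsilon^{(k+2)}_h=\Upsilon^{(k)}_{\alpha_kh}\circ\Upsilon^{(k)}_{(1-2\alpha_k)h}\circ\Upsilon^{(k)}_{\alpha_kh},\qquad\alpha_k=\big(2-2^{1/(k+1)}\big)^{-1}.
\end{gather*}
The deterministic step is $\Upsilon^{(r)}_\tau$, and we write $\cT f=f\circ\Upsilon_\tau^{(r)}$. All its stages have $|h|\le C\tau$, so it is well defined for $\tau\le\tau_0$.

\smallskip
\emph{The stochastic step.} Let $J_i$ be the following Markov kernel. Draw $Y_i$ from the normal law with mean $q_i$ and variance $\tau^2$. Then, keeping the other coordinates fixed, resample $q_i$ from the one-dimensional density proportional to
\begin{equation}\label{eq:cond}
\exp\Big(-U(q)-\frac{(q_i-Y_i)^2}{2\tau^2}\Big).
\end{equation}
This density is strongly log-concave for $\tau\le\tau_0$. Set
\[
\cJ=\sum_i(1-J_i),\qquad\cO=e^{-\upsilon\tau(\cN+\cJ)}.
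\]
The operators $\cN$ and $\cJ$ commute, so a step $\Phi^S_\tau$ with kernel $\cO$ can be simulated exactly. First replace $v$ by $e^{-\upsilon\tau}v+(1-e^{-2\upsilon\tau})^{1/2}G$, with $G$ standard normal. Then apply $J_i$ at a Poisson number, of mean $\upsilon\tau d$, of independent uniformly chosen sites.

With $t_n=n\tau$, the splitting method and its transition operator are
\begin{equation}\label{eq:scheme}
X_{n+1}=\Phi^S_\tau\big(\Upsilon^{(r)}_\tau(X_n)\big),\qquad\cP_\tau=\cT\cO.
\end{equation}
One step uses $2\cdot3^{r/2-1}$ maps \eqref{eq:T} per site and, on average, $\upsilon\tau$ draws from \eqref{eq:cond} per site. Each of these single-site operations involves only the variables in $B_i$. As usual for implicit methods, we assume that they are carried out exactly.

\subsection{Invariance and ergodicity}
We first record the properties of the two subsystems.

\begin{lemma}\label{lem:T}
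The map $T^i_h$ is smooth in $(h,x)$, has inverse $T^i_{-h}$, and preserves $H$ and the Lebesgue measure. The method $\Upsilon^{(r)}_h$ has order $r$ for the flow generated by $\cA$.
\end{lemma}
\begin{proof}
Smoothness is shown in Appendix \ref{app}, together with Lemma \ref{lem:symbol}. The product $(s-s_-)(s_+-s)$ has the same value at $p_i$ and at $s'$. Hence \eqref{eq:kappa} gives $\frac12|z_i'|^2=\frac12|v_i|^2-\phi(s')$, which is the conservation of $H$.

Write $T^i_h=SR_h$, where $S$ reverses $p_i$. On $\{z_i\ne0\}$ use the coordinates $q_i+\frac h2p_i$, $p_i$, $H$ and $\arg z_i$ at site $i$. This change of variables has unit Jacobian. The map $R_h$ changes only the coordinate $p_i$, which it reflects in the interval $(s_-,s_+)$. This interval is determined by the other coordinates. Therefore $R_h$ is a volume-preserving involution. Since $R_{-h}=SR_hS$, we obtain $T^i_{-h}=R_hS=(T^i_h)^{-1}$.

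By \eqref{eq:AVF} and $\kappa=\frac12+O(h^2)$, we have $T^i_0=\mathrm{id}$, and the derivative at $h=0$ is the vector field $p_i\partial_i-\partial_iU\,\partial_{p_i}$. Thus $\Upsilon^{(2)}_h$ is consistent and symmetric, and so has order two. The triple composition above turns a symmetric method of order $k$ into a symmetric method of order $k+2$; see \cite[Section II.4]{HLW}.
\end{proof}

\begin{lemma}\label{lem:J}
For $\tau\le\tau_0$, the operator $\cJ$ is self-adjoint and, in the sense of quadratic forms,
\[
\frac12\,\frac{\tau^2\cD}{1+\tau^2\cD}\le\cJ\le2\tau^2\cD.
\]
\end{lemma}
\begin{proof}
It suffices to consider bounded real functions $g(q)$. Let $q$ have law $\mu$ and let $Y=q+\tau G$, with $G$ an independent standard normal vector. The operator $J_i$ conditions first on $(q_{-i},Y_i)$ and then on $q$. So it is self-adjoint, and
\[
\la g,(1-J_i)g\ra=\bbE\Var(g\,|\,q_{-i},Y).
\]
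The potential of \eqref{eq:cond} has second derivative at least $1/(2\tau^2)$. Its Poincar\'e inequality gives the upper bound.

\textit{Step 1. We show that $\bbE\Var(g\,|\,Y)\le2\la g,\cJ g\ra$.} Given $Y$, the law $\tilde\mu$ of $q$ has potential $\tilde U=U+|q-Y|^2/(2\tau^2)$. If $\tau^{-2}\ge(2\Delta+1)M_2$, the diagonal part of $\nabla^2\tilde U$ is at most $2\nabla^2\tilde U$. Put $\tilde\cD_i=-\partial_i^2+\partial_i\tilde U\,\partial_i$ and $\tilde\cD=\sum_i\tilde\cD_i$. For $u\in C_c^\infty$, Bochner's identity gives
\[
\sum_i\tilde\mu\big(|\tilde\cD_iu|^2\big)=\sum_i\tilde\mu\big(|\partial_i^2u|^2+\partial_i^2\tilde U\,|\partial_iu|^2\big)\le2\tilde\mu\big(|\tilde\cD u|^2\big).
\]
The function $\tilde\cD_iu$ has conditional mean zero given $q_{-i}$. Hence
\[
\big|\tilde\mu(g\tilde\cD u)\big|^2\le2\tilde\mu\big(|\tilde\cD u|^2\big)\sum_i\tilde\mu\big(\Var(g\,|\,q_{-i},Y)\big).
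\]
Since $C_c^\infty$ is a core for $\tilde\cD$, the functions $\tilde\cD u$ are dense among the centered functions in $L^2(\tilde\mu)$. Taking the supremum over $u$ and averaging over $Y$ proves the claim.

\textit{Step 2.} Let $\bar g(Y)=\bbE[g\,|\,Y]$ and $\hat g(q)=\bbE_G[\bar g(q+\tau G)]$. Then $\tau\nabla\hat g=\bbE_G[(\bar g(q+\tau G)-g(q))G]$. Bessel's inequality for the orthonormal system $1,G_1,\dots,G_d$, integrated over $q$, yields
\[
\|g-\hat g\|^2+\tau^2\|\nabla\hat g\|^2\le\bbE|\bar g(Y)-g(q)|^2=\bbE\Var(g\,|\,Y).
\]
The minimum of the left side over all $\hat g\in H^1(\mu)$ is $\la g,\tau^2\cD(1+\tau^2\cD)^{-1}g\ra$. Together with Step 1, this gives the lower bound.
\end{proof}

By these lemmas, $\cT$ is unitary, $\cO$ is a self-adjoint Markov operator with $0\le\cO\le1$, and $\pi$ is exactly invariant for \eqref{eq:scheme}. In particular, if the law of $X_0$ is at most $R\pi$, then $\bbE[e^{\theta H(X_n)}]\le R\,\pi(e^{\theta H})$ for all $n$ and $\theta$. From such initial laws the method keeps every exponential moment of the Gibbs measure.

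\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $r\ge2$ be even. There exist $c,\tau_0>0$, depending only on $r$, $\Delta$ and $(M_k)_{k\ge1}$, with the following property. For all $\upsilon>0$, $0<\tau\le\min\{\tau_0,1/\upsilon\}$, $n\in\mathbb N$ and $f\in L^2(\pi)$,
\begin{equation}\label{eq:main}
\|\cP_\tau^nf-\pi(f)\|\le2e^{-c\lambda t_n}\|f-\pi(f)\|,\qquad\lambda=\frac{\upsilon m}{(\sqrt{m+K}+\upsilon+\tau^{r-1})^2}.
\end{equation}
If in addition $\tau^r\le c\sqrt m$, the term $\tau^{r-1}$ can be deleted from $\lambda$.
\end{theorem}

The proof is given in Section \ref{sec:3}.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold with $K=0$ and $m\le1$. Take $\upsilon=\sqrt m$ and $\tau=c_0m^{1/(2r)}$, where $c_0$ is a sufficiently small constant. Then, for $\varepsilon\in(0,1)$, the laws $\nu_n$ of $X_n$ satisfy $\chi^2(\nu_n\,|\,\pi)\le\varepsilon\chi^2(\nu_0\,|\,\pi)$ whenever
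\[
n\ge C\,m^{-\frac12-\frac1{2r}}\log(4/\varepsilon).
\]
The constants $c_0$ and $C$ do not depend on $d$, $a$ or $m$.
\end{corollary}
\begin{proof}
The last assertion of Theorem \ref{thm:main} applies and gives $\lambda=\sqrt m/4$. Densities evolve under the adjoint of $\cP_\tau$, whose powers have the same norms on centered functions.
\end{proof}

\begin{remark}\normalfont
Let $m\le1$ be the best constant in \eqref{eq:PI}.

(i) If $\partial_i^2U\ge1$ for all $i$, then $\sum_i\bbE\Var(g\,|\,q_{-i})\le\|\nabla g\|^2$. So the random-scan Gibbs sampler has a relaxation time of at least $1/m$ sweeps of $d$ updates. Corollary \ref{cor} gives $O(m^{-3/4})$ already for $r=2$. For a uniformly convex nearest-neighbor crystal in a box of side $\ell$ with fixed boundary values, $m$ is of order $\ell^{-2}$. The relaxation time then drops from order $\ell^2$ to $O(\ell^{1+1/r})$.

(ii) The rate $\sqrt m$ per unit time cannot be improved. Take a unit vector $g(q)$ with $\cD$-spectrum in $[m,2m]$. By Lemma \ref{lem:J} and \eqref{eq:lip} below, $\|\cP_\tau g-g\|\le C\tau\sqrt m$. Hence $\|\cP_\tau^ng\|\ge1-Ct_n\sqrt m$.

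(iii) The constants depend on $r$, and we do not reach the exponent $\frac12$ in the number of steps. Also, Corollary \ref{cor} bounds the relaxation time. The initial divergence $\chi^2(\nu_0\,|\,\pi)$ may itself grow with $d$.
\end{remark}

\section{Convergence rate and weak convergence order}\label{sec:3}
In this section we prove Theorem \ref{thm:main} and the following result, which shows that \eqref{eq:scheme} approximates the dynamics \eqref{eq:L} uniformly in the dimension. Let $\|f\|^2_{H^N}=\sum_{j\le N}\|\nabla_x^jf\|^2$.

\begin{theorem}\label{thm:weak}
Let Assumption \ref{ass} hold and let $\upsilon,T>0$. There exist an integer $N$ and a constant $C(\upsilon,T)$, both independent of $d,a,m$ and $K$, such that
\[
\sup_{t_n\le T}\|\cP_\tau^nf-e^{t_n\cL}f\|\le C(\upsilon,T)\,\tau\,\|f\|_{H^N}
\]
for $\tau\le\min\{\tau_0,1/\upsilon\}$ and all smooth $f$ whose derivatives have polynomial growth.
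\end{theorem}

\subsection{The local error}
All functions in this subsection are smooth, with all derivatives in $L^2(\pi)$. A cutoff argument justifies integration by parts for them. Set
\[
y_i=\sqrt a\,q_i,\qquad w_i=\big(1+|\partial_iU|^2+y_i^4\big)^{1/2}.
\]
The function $\partial_iU$ depends only on $(q_j)_{j\in B_i}$, and it and all its derivatives are bounded by $Cw_i$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:weight}
For $k\ge1$, $j\ge0$, any function $f$ and any family $F=(F_i)_{i\le d}$,
\begin{align}
\|w_i^kf\|&\le C\sum_{l\le k}\|\nabla_q^lf\|,\label{eq:w1}\\
\Big\|\sum_i(\nabla_q^k\partial_iU)F_i\Big\|&\le C\big(\|F\|+\|\nabla_qF\|\big),\label{eq:w2}\\
\Big\|\nabla_q^j\sum_i\partial_i^*F_i\Big\|&\le C\sum_{l\le j+1}\|\nabla_q^lF\|.\label{eq:w3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:bern}
Let $\Lambda\ge1$ and let $u\in L^2(\mu)$ have $\cD$-spectrum in $[0,\Lambda]$. Then $u$ is smooth and
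\[
\|\nabla^{j+1}u\|\le C\Lambda^{(j-1)/2}\big(\|\nabla u\|+\|\cD u\|\big),\qquad j\ge1.
\]
\end{lemma}

We use norms in which each position derivative beyond the $k$th carries a factor $\tau$:
\[
\|f\|_{k,N}^2=\sum_{j,l\le N}\tau^{2(j-k)_+}\|\nabla_q^j\nabla_v^lf\|^2.
\]
The notation $\|F\|_j\lesssim\|f\|_k$ means that for every $N$ there are $N'$ and $C$, subject to our convention on constants, with $\|F\|_{j,N}\le C\|f\|_{k,N'}$. We use it in the same way for other quantities on the left.

A family $(\xi_i)$ has \emph{degree $k$} if each $\xi_i$ is a smooth function of $v_i$ and $(q_j)_{j\in B_i}$, and if it and each of its partial derivatives is bounded by $Cw_i^k(1+\tau w_i+|v_i|)^C$. In this case
\begin{equation}\label{eq:mult}
\|\xi_if\|_j\lesssim\|f\|_{j+k}.
\end{equation}
To see this, apply the Leibniz rule, noting that $\xi_i$ depends on boundedly many variables. By \eqref{eq:w1}, each factor $w_i$ costs one position derivative, and each factor $\tau w_i$ costs one position derivative with weight $\tau$. Each factor $|v_i|$ costs one momentum derivative, by Gaussian integration by parts.

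A \emph{field of weight $k\ge1$} is an operator
\[
\cX=\sum_i\cX_i,\qquad\cX_i=\xi_i\partial_i+\vartheta_i\cdot\nabla_{v_i},\qquad\operatorname{div}(e^{-H}\cX_i)=0,
\]
with real coefficients, where $(\xi_i)$ has degree $k-1$ and $(\vartheta_i)$ has degree $k$. For example, $\cA$ has weight one. A \emph{word of weight $k$} is a product of fields whose weights add up to $k$. The next lemma is where the dimension disappears.

\begin{lemma}\label{lem:field}
If $\cX$ is a field of weight $k$, then
\begin{equation}\label{eq:field}
\|\cX f\|_j\lesssim\|\nabla_qf\|_{j+k-1}+\|\nabla_vf\|_{j+k}.
\end{equation}
If $\cW$ is a word of weight $k\ge1$ and $g$ depends only on $q$, then
\begin{equation}\label{eq:word}
\|\cW f\|_j\lesssim\|f\|_{j+k},\qquad|\la g,\cW f\ra|\lesssim\|\nabla g\|\,\|f\|_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_i$ denote Gaussian averaging over $v_i$. The divergence condition can be written as
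\[
\cX_if=-\partial_i^*(\xi_if)-\nabla_{v_i}^*(\vartheta_if),
\]
and so $\Pi_i\cX_if=-\partial_i^*\Pi_i(\xi_if)$. Taking $f=1$ shows that $e^{-U}\Pi_i\xi_i$ does not depend on $q_i$. This function is integrable by \eqref{eq:w1}, hence $\Pi_i\xi_i=0$. It follows that
\begin{equation}\label{eq:decomp}
\cX f=\sum_i(1-\Pi_i)\cX_if-\sum_i\partial_i^*\Pi_i\big(\xi_i(1-\Pi_i)f\big).
\end{equation}

Now expand in products of Hermite polynomials of $v$. The sum $\sum_{l\le N}\|\nabla_v^lF\|^2$ is comparable to $\|(1+\cN)^{N/2}F\|^2$, with constants depending only on $N$. A product of total degree $l$ involves at most $l$ sites, and $1-\Pi_i$ annihilates it unless $i$ is one of them. By the Cauchy--Schwarz inequality for each Hermite coefficient,
\begin{equation}\label{eq:hermite}
\Big\|\sum_i(1-\Pi_i)F_i\Big\|_j\lesssim\|(F_i)_i\|_j,\qquad\big\|((1-\Pi_i)f)_i\big\|_j\lesssim\|\nabla_vf\|_j.
\end{equation}
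For the first sum in \eqref{eq:decomp}, use the first of these bounds and \eqref{eq:mult}. For the second sum, use \eqref{eq:w3}, \eqref{eq:mult} and the second bound. This proves \eqref{eq:field}.

The right side of \eqref{eq:field} is $\lesssim\|f\|_{j+k}$, and iteration gives the first bound in \eqref{eq:word}. The first sum in \eqref{eq:decomp} is orthogonal to $g$, so
\[
|\la g,\cX F\ra|=\Big|\sum_i\la\partial_ig,\xi_i(1-\Pi_i)F\ra\Big|\lesssim\|\nabla g\|\,\|F\|_k.
\]
Applying this to the leftmost factor of $\cW$ gives the second bound.
\end{proof}

For a stage, let $\cX^I_h$ be the vector field $(\partial_hT^I_h)\circ T^I_{-h}$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:symbol}
For $|h|\le C\tau$, $\tau\le\tau_0$ and $k\ge0$, the operator $\partial_h^k\cX^I_h$ is a field of weight $k+1$.
\end{lemma}

We call a unitary operator \emph{admissible} if it is $e^{t\cA}$ with $|t|\le\tau$, or the composition operator of at most $C$ stages with $|h|\le C\tau$.

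\begin{proposition}\label{prop:local}
The local error $\cE=\cT-e^{\tau\cA}$ has the form
\begin{equation}\label{eq:rep}
\cE f=\tau^{r+1}\int\cU_\sigma\cW_\sigma f\;\nu(d\sigma),
\end{equation}
where $\nu$ is a signed measure of total variation at most $C$, each $\cU_\sigma$ is admissible, and each $\cW_\sigma$ is a word of weight $r+1$. In particular, $\|\cE f\|\lesssim\tau^{r+1}\|f\|_{r+1}$. If $\cU$ is admissible and $g(q)$ has $\cD$-spectrum in $[0,\tau^{-2}]$, then
\begin{equation}\label{eq:lip}
\|\cU g-g\|\le C\tau\|\nabla g\|.
\end{equation}
\end{proposition}
\begin{proof}
Write $\cT_h^If=f\circ T_h^I$. Then $\partial_h\cT^I_hf=\cT^I_h\cX^I_hf$. By Lemma \ref{lem:symbol}, $\partial_h^k\cT^I_h$ is $\cT^I_h$ times a finite sum of words of weight $k$.

The operator $\cT$ is a product of such stage operators. Expand the rightmost one to order $r$ by Taylor's formula with integral remainder. On a term of order $\tau^k$, expand the next operator to order $r-k$, and continue in this way. Remainders are never expanded further, so each has the form \eqref{eq:rep}. The other terms form the Taylor polynomial of degree $r$ of $f\circ\Upsilon_\tau^{(r)}$. By Lemma \ref{lem:T}, it equals $\sum_{k\le r}\tau^k\cA^kf/k!$. Subtracting the Taylor formula for $e^{\tau\cA}f$ proves \eqref{eq:rep}. The bound on $\|\cE f\|$ follows from \eqref{eq:word}.

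For \eqref{eq:lip}, a telescoping sum and \eqref{eq:field} give $\|\cU g-g\|\lesssim\tau\|\nabla g\|_0$. By Lemma \ref{lem:bern},
\[
\tau^j\|\nabla^{j+1}g\|\le C\tau\big(\|\nabla g\|+\|\cD g\|\big)\le C\|\nabla g\|,\qquad j\ge1.\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi(f)=0$, $\|f\|=1$ and $\zeta\in\mathbb C$ with $|\zeta|=1$, and put $\rho=\cP_\tau f-\zeta f$. In Steps 1--4 we prove the resolvent estimate
\begin{equation}\label{eq:res}
\|\rho\|\ge c\lambda\tau.
\end{equation}
Let $\eta\in(0,1)$ be a parameter, to be fixed in Step 4. Until then, the constants do not depend on it. Define
\[
\delta=\Big(\frac{\|\rho\|}{\upsilon\tau}\Big)^{1/2},\qquad\delta_\eta=\frac\delta{\sqrt\eta},\qquad\omega=\frac{|1-\zeta|}\tau,\qquad\beta=\Big(1+\frac Km\Big)^{1/2}.
\]

\textit{Step 1. We approximate $f$ by a low-frequency function of $q$.} Since $\cT$ is unitary, $\|\cO f\|\ge1-\|\rho\|$. Therefore
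\begin{equation}\label{eq:diss}
\la f,(1-\cO)f\ra\le1-\|\cO f\|^2\le2\upsilon\tau\delta^2.
\end{equation}
As $\upsilon\tau\le1$, we have $1-e^{-\upsilon\tau s}\ge\upsilon\tau s/(1+s)$ for $s\ge0$. Hence
\[
\Big\la f,\frac{\cN+\cJ}{1+\cN+\cJ}f\Big\ra\le2\delta^2.
\]
Let $g$ be the average of $f$ over $v$. This averaging commutes with $\cN$ and $\cJ$, and $\cN\ge1$ on its kernel. Thus $\|f-g\|\le2\delta$ and $\la g,\cJ(1+\cJ)^{-1}g\ra\le2\delta^2$. The function $s/(1+s)$ is operator monotone, so Lemma \ref{lem:J} gives
\[
\frac{\cJ}{1+\cJ}\ge\frac{\tau^2\cD}{2+3\tau^2\cD}\ge\frac15\min\{1,\tau^2\cD\}.
\]
Consequently, $g_0=\mathbf 1_{[0,\eta]}(\tau^2\cD)g$ satisfies
\begin{equation}\label{eq:g0}
\|f-g_0\|\le C\delta_\eta,\qquad\tau\|\nabla g_0\|\le C\delta.
\end{equation}
Together with \eqref{eq:lip}, this shows that
\begin{equation}\label{eq:Uf}
\|\cU^*f-g_0\|=\|f-\cU g_0\|\le C\delta_\eta\qquad\text{for every admissible }\cU.
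\end{equation}

Pairing $\cT\cO f=\zeta f+\rho$ with $\cT\psi$, for a test function $\psi$, gives
\begin{equation}\label{eq:test}
\zeta\la f,(\cT-1)\psi\ra=(1-\zeta)\la f,\psi\ra-\la f,(1-\cO)\psi\ra-\la\rho,\cT\psi\ra.
\end{equation}
By $1-\cO\le\upsilon\tau(\cN+\cJ)$, Lemma \ref{lem:J} and \eqref{eq:diss},
\begin{equation}\label{eq:Opsi}
|\la f,(1-\cO)\psi\ra|\le C\min\{1,\upsilon\tau\delta\}\big(\|\nabla_v\psi\|+\tau\|\nabla_q\psi\|\big).
\end{equation}
We split $g_0=g_-+g_+$, where $g_-=\mathbf 1_{[0,\eta\omega^2]}(\cD)g_0$. Both parts are centered and have norm at most one.

\textit{Step 2. We estimate $g_-$.} If $g_-\ne0$, then $\omega^2\ge m$ by \eqref{eq:PI}. Take $\psi=g_-$ in \eqref{eq:test}. By \eqref{eq:lip} and \eqref{eq:Opsi},
\[
\tau\omega\|g_-\|^2\le C\tau\|\nabla g_-\|+\|\rho\|\le C\tau\omega\sqrt\eta+\|\rho\|.
\]
So in all cases
\begin{equation}\label{eq:gminus}
\|g_-\|^2\le C\sqrt\eta+\frac{\|\rho\|}{\tau\sqrt m}.
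\end{equation}

\textit{Step 3. We estimate $g_+$.} Let $u=\cD^{-1}g_+$ and $\psi=p\cdot\nabla u$. The spectral theorem and Bochner's identity give
\[
\|\psi\|=\|\nabla u\|\le m^{-1/2},\qquad\omega\|\psi\|\le\eta^{-1/2},\qquad\|\nabla^2u\|^2\le\|g_+\|^2+K\|\nabla u\|^2\le\beta^2.
\]
We have
\[
\cA\psi=-g_++\big(p\cdot\nabla^2u\,p-\Delta_qu\big).
\]
The term in parentheses has zero average over $v$ and norm $\sqrt2\|\nabla^2u\|$. Thus $\la g_0,\cA\psi\ra=-\|g_+\|^2$ and $\|\cA\psi\|\le2\beta$. Since $(e^{\tau\cA}-1)\psi=\int_0^\tau e^{t\cA}\cA\psi\,dt$, it follows from \eqref{eq:Uf} that
\[
\big|\la f,(e^{\tau\cA}-1)\psi\ra+\tau\|g_+\|^2\big|\le C\tau\beta\delta_\eta.
\]
The three terms on the right of \eqref{eq:test} satisfy
\begin{gather*}
|1-\zeta|\,|\la f,\psi\ra|=\tau\omega|\la f-g,\psi\ra|\le2\tau\delta_\eta,\qquad|\la\rho,\cT\psi\ra|\le\frac{\|\rho\|}{\sqrt m},\\
|\la f,(1-\cO)\psi\ra|\le C\upsilon\tau\delta\Big(\frac1{\sqrt m}+\tau\beta\Big)\le C\tau\delta\Big(\frac\upsilon{\sqrt m}+\beta\Big).
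\end{gather*}
We conclude that
\begin{equation}\label{eq:gplus}
\|g_+\|^2\le C\Big(\beta+\frac\upsilon{\sqrt m}\Big)\delta_\eta+\frac{\|\rho\|}{\tau\sqrt m}+\frac{|\la f,\cE\psi\ra|}\tau.
\end{equation}

\textit{Step 4. We estimate the discretization error.} Write $u=u_1+u_2$ with $u_1=\mathbf 1_{[0,1]}(\cD)u$, and let $\psi_l=p\cdot\nabla u_l$ for $l=1,2$. Since $\psi_l$ is linear in $p$,
\begin{equation}\label{eq:psinorm}
\tau^{r+1}\|\psi_l\|_{r+1,N}\le C\sum_{j\le N}\tau^{\max\{j,r+1\}}\|\nabla^{j+1}u_l\|.
\end{equation}
If $u_2\ne0$, then $\Lambda=\eta\tau^{-2}>1$ and $\|\nabla u_2\|\le\|\cD u_2\|\le1$. By Lemma \ref{lem:bern}, the $j$th term of \eqref{eq:psinorm} for $l=2$ is at most $C\tau(\tau\sqrt\Lambda)^{\max\{j-1,r\}}\le C\tau\eta$. Proposition \ref{prop:local} therefore gives $\|\cE\psi_2\|\le C\tau\eta$.

For $u_1$ we have $\|\cD u_1\|\le\|\nabla u_1\|\le m^{-1/2}$. Lemma \ref{lem:bern} with $\Lambda=1$ gives $\|\psi_1\|_{r+1,N}\le Cm^{-1/2}$, and so $\|\cE\psi_1\|\le C\tau^{r+1}m^{-1/2}$. There is also a second bound. By \eqref{eq:word}, \eqref{eq:g0} and \eqref{eq:Uf}, each term in \eqref{eq:rep} satisfies
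\[
|\la f,\cU\cW\psi_1\ra|\le\|\cU^*f-g_0\|\,\|\cW\psi_1\|+|\la g_0,\cW\psi_1\ra|\le\frac{C\delta_\eta}{\tau\sqrt m}.
\]
Altogether,
\[
\frac{|\la f,\cE\psi\ra|}\tau\le C\eta+\frac C{\sqrt m}\min\{\tau^r,\tau^{r-1}\delta_\eta\}.
\]

By orthogonality, $1=\|f-g_0\|^2+\|g_-\|^2+\|g_+\|^2$. Using \eqref{eq:g0}, \eqref{eq:gminus} and \eqref{eq:gplus}, we arrive at
\begin{equation}\label{eq:final}
1\le C\sqrt\eta+C\frac{\sqrt{m+K}+\upsilon}{\sqrt m}\delta_\eta+\frac{2\|\rho\|}{\tau\sqrt m}+\frac C{\sqrt m}\min\{\tau^r,\tau^{r-1}\delta_\eta\}.
\end{equation}
Fix $\eta$ so that the first term is at most $\frac14$. Then either $\|\rho\|\ge c\tau\sqrt m$, or
\[
\delta\ge\frac{c\sqrt m}{\sqrt{m+K}+\upsilon+\tau^{r-1}}.
\]
Since $\lambda\le\sqrt m$ and $\|\rho\|=\upsilon\tau\delta^2$, both cases give \eqref{eq:res}. If $\tau^r\le c\sqrt m$ with $c$ small, the last term of \eqref{eq:final} is also at most $\frac14$. Then \eqref{eq:res} holds with $\tau^{r-1}$ deleted from $\lambda$.

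\textit{Step 5. We deduce the decay.} Let $f$ be centered and let $l\ge1$ be an integer. Set $f_k=\min\{k,2l-k\}\cP_\tau^kf$ for $0\le k\le2l$, and $f_k=0$ for the other $k\in\mathbb Z$. Apply \eqref{eq:res} to $\sum_k\zeta^{-k}f_k$ and integrate over the unit circle. Parseval's identity gives
\[
(c\lambda\tau)^2\sum_k\|f_k\|^2\le\sum_k\|f_{k+1}-\cP_\tau f_k\|^2\le2l\|f\|^2.
\]
As $\cP_\tau$ is a contraction, $\sum_k\|f_k\|^2\ge\frac13l^3\|\cP_\tau^{2l}f\|^2$. Thus $\|\cP_\tau^{2l}f\|\le\frac12\|f\|$ for $l=\lceil5/(c\lambda\tau)\rceil$. Since $\lambda\tau\le\upsilon\tau\le1$, we have $l\le C/(\lambda\tau)$. Iteration proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
In this proof the constants may also depend on $\upsilon$ and $T$. We may assume that $f$ is real. Let $f(t)=e^{t\cL}f$.

\textit{Step 1. We show that $\|f(t)\|_{H^N}\le C\|f\|_{H^N}$ for $t\le T$.} We first check that these norms are finite, for fixed $d$ and $a$. If $a=0$, the derivatives of the stochastic flow are bounded, and $\pi$ has all moments by \eqref{eq:PI}. If $a>0$, then $|\nabla^2U|$ grows at most like $|H|^{1/2}$. By Gr\"onwall's inequality, the derivatives of the flow grow at most exponentially in the square root of the largest energy on $[0,T]$. Moreover, $e^{H/2-C't}$ is a supermartingale along the flow for some $C'$. Its maximal inequality shows that every derivative of $f(t)$ is $O(e^{H/4})$, uniformly for $t\le T$. This justifies the following computation.

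The operator $\cA$ is antisymmetric, and
\[
[\partial_{p_j},\cA]=\partial_j,\qquad[\partial_j,\cA]=-\sum_i\partial_j\partial_iU\,\partial_{p_i},\qquad[\nabla_v,\cN]=\nabla_v.
\]
Thus $[\nabla_x^k,\cA]f$ consists of derivatives of $f$ of order $k$, and of sums $\sum_i(\nabla_q^l\partial_iU)\,\partial_{p_i}\nabla_x^{k-l}f$ with $l\ge1$. By \eqref{eq:w2},
\[
\frac d{dt}\|f(t)\|_{H^N}^2\le-2\upsilon\|\nabla_vf(t)\|_{H^N}^2+C\|f(t)\|_{H^N}\big(\|f(t)\|_{H^N}+\|\nabla_vf(t)\|_{H^N}\big).
\]
The inequalities of Young and Gr\"onwall give the claim.

\textit{Step 2. We sum the local errors.} Normalize $\|f\|_{H^N}=1$, with $N$ large, and put $f_n=f(t_n)$. By Proposition \ref{prop:local}, Lemma \ref{lem:field} and Step 1, both $\cT e^{-\upsilon\tau\cN}f_n$ and $f_{n+1}$ are within $C\tau^2$ of $f_n+\tau\cL f_n$ in $L^2(\pi)$. Let $\mathcal B=1-e^{-\upsilon\tau\cJ}$. The error $e_n=\cP_\tau^nf-f_n$ then satisfies
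\[
\|e_{n+1}\|\le\|e_n-\mathcal B(e_n+f_n)\|+C\tau^2.
\]
Since $\mathcal B^2\le\mathcal B\le2\upsilon\tau^3\cD$ by Lemma \ref{lem:J},
\[
\|e_n-\mathcal B(e_n+f_n)\|^2\le\|e_n\|^2-\la e_n,\mathcal Be_n\ra+\la f_n,\mathcal Bf_n\ra\le\|e_n\|^2+C\tau^3.
\]
By induction, $\|e_n\|\le C(\sqrt n\,\tau^{3/2}+n\tau^2)\le C\tau$ for $t_n\le T$.
\end{proof}

\appendix
\section{Some proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
By density, we may take real functions with compact support. Integration by parts gives
\[
\|f\partial_iU\|^2=\pi(f^2\partial_i^2U)+2\la f\partial_iU,\partial_if\ra,
\]
and hence
\[
\|f\partial_iU\|\le C\big(\|f\|+\|y_if\|+\|\partial_if\|\big).
\]
Next, $y_i^3=\sqrt a\,\partial_iU-\sqrt a\,\partial_iV$ and $\sqrt a\,|\partial_iV|\le M_1+M_2\sum_{j\in B_i}|y_j|$. Therefore
\[
\max_i\|y_i^3f\|\le C\Big(\|f\|+\|\nabla_qf\|+\max_i\|y_if\|\Big).
\]
The last term is absorbed by means of $|y|\le\epsilon|y|^3+C(\epsilon)$. This proves \eqref{eq:w1} for $k=1$. The general case follows by induction, because $|\nabla w_i|\le Cw_i$.

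For $k\ge1$, the derivative $\partial_{j_1}\cdots\partial_{j_k}\partial_iU$ vanishes unless $j_1,\dots,j_k\in B_i$. So each entry of the tensor in \eqref{eq:w2} has at most $\Delta+1$ nonzero summands, and each $i$ contributes to at most $(\Delta+1)^k$ entries. The square of its norm is thus at most $C\sum_i\|w_iF_i\|^2$. Now \eqref{eq:w2} follows from \eqref{eq:w1}.

Finally,
\[
\Big\|\sum_i\partial_i^*F_i\Big\|^2=\sum_{i,l}\la\partial_lF_i,\partial_iF_l\ra+\la F,\nabla^2U\,F\ra,
\]
and \eqref{eq:w2} gives \eqref{eq:w3} for $j=0$. For $j\ge1$, the tensor $\nabla_q^j\sum_i\partial_i^*F_i$ equals $\sum_i\partial_i^*\nabla_q^jF_i$ plus terms $\sum_i(\nabla_q^k\partial_iU)\nabla_q^{j-k}F_i$ with $k\ge1$. The case $j=0$ and \eqref{eq:w2} bound all of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
The function $u$ lies in the domain of every power of $\cD$, so it is smooth by local elliptic regularity. Suppose that, for some $k\ge1$, all functions with spectrum in $[0,\Lambda]$ have square-integrable derivatives up to order $k$. This is true for $k=1$. For $F=\nabla^ku$ we have $\cD F=\nabla^k\cD u-R$, where $R$ is a sum of terms $\sum_i(\nabla^l\partial_iU)\,\partial_i\nabla^{k-l}u$ with $1\le l\le k$. Take $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Integration by parts and \eqref{eq:w2} give
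\begin{gather*}
\|\nabla(\chi F)\|^2=\operatorname{Re}\la\chi^2F,\nabla^k\cD u-R\ra+\big\|F|\nabla\chi|\big\|^2,\\
\|\chi R\|\le C\|\nabla(\chi F)\|+C\sum_{l=1}^k\|\nabla^lu\|.
\end{gather*}
We absorb $\|\nabla(\chi F)\|$ by Young's inequality and let $\chi$ increase to one. This yields
\[
\|\nabla^{k+1}u\|^2\le C|\la\nabla^ku,\nabla^k\cD u\ra|+C\sum_{l=1}^k\|\nabla^lu\|^2.
\]
For $k=1$ the inner product equals $\|\cD u\|^2$, which proves the case $j=1$. For $k\ge2$, put $E(u)=\|\nabla u\|+\|\cD u\|$ and note that $E(\cD u)\le\Lambda E(u)$. The induction hypothesis, applied to $u$ and to $\cD u$, bounds the right side by $C\Lambda^{k-1}E(u)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:symbol} and of the smoothness of $T_h^i$]
Fix $i$. We consider functions of $h$, $v_i$, $(q_j)_{j\in B_i}$ and finitely many further real variables $\sigma$, for $|h|\le C\tau$ and $h^2M_2\le2$. Put $\Theta=1+\tau w_i+|v_i|+|\sigma|$. Call such a function \emph{regular} if it is smooth and if each partial derivative containing exactly $k\ge0$ differentiations in $h$ is bounded by $Cw_i^k\Theta^C$.

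By the chain rule, regular functions are stable under sums, products, $\partial_\sigma$, $h\partial_h$, integration of a variable $\sigma$ over $[0,1]$, and substitution of a regular function for a variable $\sigma$. The reciprocal and the square root of a regular function that is at least $c\Theta^{-C}$ are regular. Finally, let $F$ be regular, and let $s$ be the unique solution of $F(s)=0$. If $|s|\le C\Theta^C$ and $\partial_sF(s)\ge c\Theta^{-C}$, then $s$ is regular, by implicit differentiation.

\textit{Step 1. We show that $p_i'$ and $z_i'$ are regular.} We have
\begin{equation}\label{eq:shift}
w_i(q+te_i)\le C(1+|t|)^3w_i(q).
\end{equation}
Write the increment of $U$ in \eqref{eq:phi} as $\frac h2(p_i-s)$ times an average of $\partial_iU$. Since $|h|\le C\tau$, this shows that $\phi(s)$ is regular. Its minimizer $s_0$ satisfies $|s_0|\le2|\phi'(0)|$, so it is regular too. Define
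\[
\gamma(s)=\Big(2\int_0^1(1-\theta)\phi''(s_0+\theta(s-s_0))d\theta\Big)^{1/2},\qquad Z(s)=(s-s_0)\gamma(s).
\]
Then $\phi(s)-\phi(s_0)=\frac12Z(s)^2$, $\gamma\ge2^{-1/2}$, and $Z'=\phi'/Z\ge1/(2\gamma)$. Hence $Z$ and its inverse function are regular, and
\[
s_\pm=Z^{-1}(\pm\varrho),\qquad\varrho^2=Z(p_i)^2+|z_i|^2.
\]

Treat $\varrho$ for the moment as a free variable. By the Hermite--Genocchi formula, $\kappa(s)$ is an average of $\phi''/2$ over convex combinations of $s_-$, $s$ and $s_+$. So $s_-+s_+$ and $\kappa(s)$ are regular, and both are even in $\varrho$. By Whitney's theorem \cite{Whitney}, a smooth even function $F(\varrho)$, depending smoothly on parameters, equals $\tilde F(\varrho^2)$ with $\tilde F$ smooth. Iterating the identity
\[
\tilde F'(\varrho^2)=\frac12\int_0^1F''(\theta\varrho)d\theta
\]
bounds the derivatives of $\tilde F$ on $[0,\infty)$ by those of $F$. We may therefore substitute the regular function $Z(p_i)^2+|z_i|^2$ for $\varrho^2$. As $\kappa\ge\frac14$, it follows from \eqref{eq:T} that $v_i'=(p_i',z_i')$ is regular. In particular, $T^i_h$ is smooth.

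\textit{Step 2. We bound the vector field.} By \eqref{eq:AVF}, the functions $q_i'-q_i$ and $\partial_hq_i'=\frac12(1+h\partial_h)(p_i+p_i')$ are regular. The sites of a class do not interact, so $\cX^I_h=\sum_{i\in I}(\xi_i\partial_i+\vartheta_i\cdot\nabla_{v_i})$ with
\[
\xi_i=(\partial_hq_i')\circ T^i_{-h},\qquad\vartheta_i=(\partial_hv_i')\circ T^i_{-h}.
\]
By \eqref{eq:shift}, $w_i\circ T^i_{-h}\le Cw_i\Theta^C$. The chain rule now shows that $(\partial_h^k\xi_i)$ has degree $k$ and $(\partial_h^k\vartheta_i)$ has degree $k+1$. The diffeomorphisms $T^i_h$ preserve $e^{-H}dx$ for every $h$. Hence each summand of $\cX^I_h$ satisfies the divergence condition, and so do its derivatives in $h$.
\end{proof}

\end{document}
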